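# The worst-case poles of identified ARMarkov models

Claude

*Autonomous unpublished manuscript*

An ARMarkov model predicts the output of a plant from past inputs and from $M$ past outputs that are held back by $L$ extra samples. For $L=0$ and a white input, the least-squares model is known to have no poles outside the unit circle. This paper asks where the poles can lie when $L\ge1$ and $M\ge2$. We consider the mean-square optimal single-input/single-output model for stationary open-loop data, with a nonsingular regressor covariance and an input that is white or autoregressive of order below $L+M$. We prove that every pole has modulus at most $\rho(L,M)$, the largest modulus of a zero of $\sum_{j=0}^{L}\binom{M-1+j}{j}\lambda^{L-j}$, whatever the plant order and the noise spectrum. The bound is sharp for every such $L$ and $M$, even among stable plants of order $M$ with weak white sensor noise. It always exceeds one, equals $M$ when $L=1$, and tends to $2+2\sqrt2$ as $L=M\to\infty$. At least one of the $L+M$ poles lies in the closed unit disc, and for $L\ge M-1$ coloured noise can place all the others outside it.

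## 1. Introduction

Hyland et al. (1997) based a neural identification scheme on the batch ARMarkov model and proposed increasing the gap $L$ to reduce the bias caused by sensor noise. Their network is trained on measured outputs, so its poles do not affect training. The poles do matter once the model is run on its own outputs, as in simulation or controller design. This raises a question: how unstable can the gap make the identified model?

For $L=0$ the answer is classical. Mullis and Roberts (1976) proved stability for white inputs, and Regalia and Stoica (1995) and López-Valcarce and Dasgupta (1999) treated autoregressive inputs. Some condition on the input is necessary (Söderström and Stoica 1981). For $L>0$, Van Pelt and Bernstein (1998) proved consistency of the Markov parameter estimates under white input, and Fledderjohn et al. (2010) examined the spurious zeros of the model. We know of no earlier bound on its poles that is independent of the plant and the noise.

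The denominator of the model is a polynomial of least norm among those whose leading term is followed by $L$ vanishing coefficients. Such polynomials also occur as the gapped prediction error filters of seismic deconvolution (Peacock and Treitel 1969). Without a gap, the theorem of Fejér (1922) confines the zeros to the convex hull of the set carrying the norm. Its extensions to prescribed coefficients (Walsh and Zedek 1956, Shisha and Walsh 1961) allow arbitrary prescribed values, and typically locate all but a fixed number of the zeros. For a disc and a gap, Theorem 4 below locates all of them, with the best constant.

The main step is an inequality for partial sums of $\prod_i(1-x_iz)^{-1}$. Partial sums of starlike functions of order at least $1/2$ have been studied by convolution methods (Ruscheweyh 1978, Ruscheweyh and Salinas 2000); see Ma (2026) for recent sharp results. We use a convolution theorem of Ruscheweyh (1982) at orders that may be arbitrarily negative. The new ingredient is an explicit phase function that makes this theorem applicable all the way to the critical radius.

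Section 2 describes the identified model. The critical radius is defined and estimated in §3, and the results on poles are stated in §4. Examples follow in §5.

## 2. Identified ARMarkov model

Throughout, $L\ge1$, $M\ge2$ and
$$n=L+M,\qquad m=M-1,\qquad \nu=L+1,\qquad c=\binom{n-1}{L}.$$
Thus $n=m+\nu$. The complex polynomials of degree at most $j$ are denoted by $\mathcal P_j$.

The ARMarkov predictor for an input $u$ and a measured output $y$ is
$$\hat y(k)=\sum_{i=1}^{M}G_i\,y(k-L-i)+\sum_{i=1}^{n}J_i\,u(k-i).\tag{1}$$
The *identified model* has the weights that minimize $\mathbb E[(y(k)-\hat y(k))^2]$. In the batch network with Toeplitz weights, each of the $R$ rows is a time shift of (1), so the minimizer is the same for every $R$. It is the equilibrium of the averaged recursion (60) of Hyland et al. (1997).

The transfer function of the model is $b/p$, where
$$p(\lambda)=\lambda^n-\sum_{i=1}^{M}G_i\lambda^{M-i},\qquad b(\lambda)=\sum_{i=1}^{n}J_i\lambda^{n-i}.\tag{2}$$
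By its *poles* we mean the $n$ zeros of $p$. In our sharpness results $p$ and $b$ are coprime, so no pole is cancelled.

**Assumption A:** The signals $u$ and $y$ are real, zero-mean and jointly wide-sense stationary, and

(i) $u(k)=\sum_{i=1}^{n-1}d_i\,u(k-i)+e(k)$ for some constants $d_i$, where $e(k)$ is uncorrelated with $u(j)$ for $j<k$ and with $y(j)$ for $j\le k$;

(ii) the regressors in (1) have a nonsingular covariance matrix.

Condition (i) holds for a white input and a stable, strictly proper linear plant of any order, with any stationary noise uncorrelated with the input. The assumption itself does not require linearity.

For $f=\sum_j f_j\lambda^j\in\mathcal P_n$, put $Y(f)=\sum_j f_j\,y(j)$. Let $\Pi$ be the projection onto the orthogonal complement of $u(0),\dots,u(n-1)$, and define
$$\langle f,\tilde f\rangle=\mathbb E\big[\Pi Y(f)\,\overline{\Pi Y(\tilde f)}\big].\tag{3}$$
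Call a positive semidefinite Hermitian form on $\mathcal P_n$ *admissible* if it is definite on $\mathcal P_m$ and its seminorm satisfies
$$\|\lambda f\|\le\|f\|,\qquad f\in\mathcal P_{n-1}.\tag{4}$$
Its *extremal polynomial* is the unique member of $\lambda^n+\mathcal P_m$ orthogonal to $\mathcal P_m$. For example, a finite positive measure on the closed unit disc with at least $M$ support points gives an admissible form.

The first theorem carries over the argument behind the known results for $L=0$.

**Theorem 1:** *Under Assumption A, the form (3) is admissible, and its extremal polynomial is the denominator $p$ of the identified model.*

**Proof:** See the Appendix. □

The form is explicit for a stable, strictly proper linear plant $H(\lambda)$ with a unit-variance white input. Let the sensor noise be $\sigma v$, where $v$ is stationary, uncorrelated with $u$, and has spectral measure $\mu$. The coefficient of $u(j)$ in $Y(f)$ is then the coefficient of $\lambda^j$ in the expansion of $fH$ at infinity. Hence
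$$\|f\|^2=\big\|[fH]_-\big\|_2^2+\sigma^2\int|f|^2\,d\mu,\qquad b=[pH]_+ .\tag{5}$$
Here $[\,\cdot\,]_+$ and $[\,\cdot\,]_-$ are the polynomial and strictly proper parts, and $\|\cdot\|_2$ is the $\ell^2$ norm of the coefficients.

## 3. Critical radius

Let $S_j$ be the partial sum of degree $L$ of $(1-x)^{-j}$, and define the critical radius $\rho=\rho(L,M)$ by
$$S_j(x)=\sum_{i=0}^{L}\binom{j-1+i}{i}x^i,\qquad \frac1\rho=\min\{|x|:S_M(x)=0\}.\tag{6}$$
In particular, $\rho(1,M)=M$ and $\rho(2,M)=\sqrt{M(M+1)/2}$.

By the Eneström–Kakeya theorem (Marden 1966), the zeros of a polynomial with positive coefficients $a_i$ have moduli between the least and the greatest of the ratios $a_{i-1}/a_i$. For $S_M$ these ratios are $i/(m+i)$, so
$$1<\frac n\nu<\frac{n-1}{L}\le\rho\le M.\tag{7}$$

Let $h_j$ be the complete homogeneous symmetric polynomials, defined by $\prod_i(1-x_iz)^{-1}=\sum_jh_j(x)z^j$. The following inequality is the basis of the pole bound.

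**Theorem 2:** *If $|x_1|,\dots,|x_m|\le1/\rho$, then*
$$\Big|\sum_{j=0}^{L}h_j(x_1,\dots,x_m)\Big|\ge c\,\rho^{-\nu}.\tag{8}$$

**Proof:** See the Appendix. □

The next theorem determines the size of $\rho$.

**Theorem 3:** *The critical radius satisfies*
$$\frac\nu n\le\frac{c\,(1+\rho)^m}{\rho^n}\le\sec^m\frac{3\pi}{4\nu}.\tag{9}$$
*For fixed $M$ and $L\to\infty$,*
$$\rho=1+(M-1)\frac{\log L}{L}+O(1/L).\tag{10}$$
*If $n\to\infty$ with $L/n\to t\in(0,1)$, then $\rho$ tends to the unique positive root of $t^t(1-t)^{1-t}x=(1+x)^{1-t}$. For $t=1/2$ this root is $2+2\sqrt2$.*

**Proof:** See the Appendix. □

## 4. Pole locations of the identified model

### 4.1. Largest pole

We can now state the main result.

**Theorem 4:** *Every zero $\lambda_0$ of the extremal polynomial of an admissible form satisfies*
$$|\lambda_0|\le\rho(L,M).\tag{11}$$
*In particular, under Assumption A every pole of the identified model satisfies (11).*

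**Proof:** See the Appendix. □

Neither undermodelling nor coloured noise is needed to approach this bound.

**Theorem 5:** *Consider the setting of (5), and let $0<a<1$.*

*(a) Let $H$ have McMillan degree $M$ and poles $\zeta_1,\dots,\zeta_M$ in $|\lambda|\le a$. As $\sigma\to0$, the denominator $p$ tends to*
$$p_0(\lambda)=\prod_{i=1}^{M}(\lambda-\zeta_i)\,\sum_{j=0}^{L}h_j(\zeta)\lambda^{L-j},\tag{12}$$
*whose zeros lie in $|\lambda|\le a\rho$.*

*(b) Let $H(\lambda)=(\lambda-a)^{-M}$ and let $v$ be unit-variance white noise. The largest pole modulus of the identified model tends to $a\rho$ as $\sigma\to0$. Moreover, $p$ and $b$ are coprime for all but finitely many $\sigma>0$.*

**Proof:** See the Appendix. □

Letting $a\to1$ in (b) shows that the constant in (11) cannot be reduced. The polynomial (12) is the usual noise-free ARMarkov denominator, whose second factor cancels against the numerator. Part (b) shows that arbitrarily weak noise can destroy this cancellation.

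Theorem 5 also gives a threshold for plants of order $M$ with poles in $|\lambda|\le a$. If $a\rho(L,M)<1$, each such plant has a stable identified model for all sufficiently weak noise. If $a\rho(L,M)>1$, one of them has an unstable identified transfer function for all sufficiently weak nonzero white noise.

### 4.2. Number of unstable poles

In (12) at most $L$ poles are unstable, and one might expect $M$ poles always to remain in the unit disc. This is false.

**Theorem 6:** *(a) Under Assumption A, at least one pole of the identified model lies in the closed unit disc.*

*(b) Let $L\ge M-1$, and consider the pure delay $H(\lambda)=\lambda^{-n}$ with a unit-variance white input. There is a sensor noise, uncorrelated with the input and with a positive continuous spectral density, for which $b=1$ and $n-1$ poles lie strictly outside the unit circle.*

**Proof:** See the Appendix. □

## 5. Examples

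### 5.1. A single mode

Consider one mode with poles $ae^{\pm i\vartheta}$, identified with $M=2$, a white input and weak noise. For $L=1$, (12) has the additional zero $-2a\cos\vartheta$. When $a=0.99$ and $\vartheta=0.1$, this zero is approximately $-1.97$, while $\rho(1,2)=2$. A lightly damped, rapidly sampled mode is therefore close to the worst case.

### 5.2. Long gaps

For a fixed plant, a long enough gap restores stability. Suppose that (5) is definite on $\mathcal P_m$ and that the noise covariance tends to zero at large lags. The form on $\mathcal P_m$ does not depend on $L$, and $\langle\lambda^n,\lambda^j\rangle\to0$ for $j\le m$. Hence $\sum_i|G_i|<1$ for large $L$, which places all poles in the open disc.

By (7), no single $L$ works for all plants. The coloured noise simulations of Hyland et al. (1997) use $(L,M)=(50,150)$ and $(100,100)$. Evaluating (9) gives
$$10.9<\rho(50,150)<11.3,\qquad 4.6<\rho(100,100)<4.7 .$$
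These are worst cases over plants and noises, and they make no assertion about the beam simulated there.

## 6. Conclusion

Under Assumption A, the gap in an ARMarkov model replaces the unit disc of the classical stability theorem by the disc of radius $\rho(L,M)$, and no smaller radius is valid. The same constant gives the weak-noise stability threshold for plants of order $M$.

The results concern the mean-square optimal weights and do not cover the fluctuations of an adaptive algorithm about them. The least possible number of poles in the closed unit disc is one when $L\ge M-1$. We have not determined it for shorter gaps.

## Appendix

### Proof of Theorem 1

Take $k=n$ in (1). Minimizing the mean-square error over the $J_i$ leaves $\|p\|^2$, so the optimal $p$ is orthogonal to $\mathcal P_m$. Condition (ii) makes the form definite on $\mathcal P_m$.

Let $f\in\mathcal P_{n-1}$, and let $U[i,j]$ be the span of $u(i),\dots,u(j)$. By (i), $U[0,n-1]$ is the orthogonal sum of $U[0,n-2]$ and the span of $e(n-1)$. Also, $e(n-1)$ is orthogonal to $Y(f)$. Therefore
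$$\|f\|=\operatorname{dist}\big(Y(f),U[0,n-2]\big)\ge\operatorname{dist}\big(Y(f),U[-1,n-2]\big)=\|\lambda f\|,$$
where the last equality follows from stationarity. □

### Proof of Theorem 2

Let $\mathcal K_m$ be the class of zero-free analytic functions $f$ on the unit disc with $f(0)=1$ and $\operatorname{Re}(zf'/f)>-m/2$. Equivalently, $zf$ is starlike of order $1-m/2$. Define
$$\Big(\sum_j a_jz^j\Big)\circledast\Big(\sum_j \tilde a_jz^j\Big)=\sum_j\binom{m-1+j}{j}^{-1}a_j\tilde a_jz^j .$$
We use the convolution theorem for prestarlike functions (Ruscheweyh 1982, Theorems 2.1 and 2.4), which at order $1-m/2$ reads as follows.

> If $f_1,f_2\in\mathcal K_m$, then $f_1\circledast f_2\in\mathcal K_m$. For every $Q$ analytic on the unit disc, the values of $(f_1\circledast(f_2Q))/(f_1\circledast f_2)$ lie in the closed convex hull of the values of $Q$.

Fix $0<r<1/\rho$, so that $r<\nu/n$ by (7). We shall prove that
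$$\Big|\sum_{j=0}^Lh_j(x)\Big|>c\,r^\nu\qquad\text{if }|x_1|,\dots,|x_m|<r.\tag{A 1}$$
Letting $r\to1/\rho$ then gives (8) by continuity.

*Step 1: polynomial identities.* Put
$$F(z)=(1+z)^MS_M(-z),\qquad P(z)=(1+z)^mS_m(-z),\qquad g(z)=nc\int_0^zt^L(1+t)^m\,dt .$$
The polynomial $(1+z)^jS_j(-z)$ has degree $L+j$ and equals $1+O(z^\nu)$. Its derivative is therefore a constant multiple of $z^L(1+z)^{j-1}$. Comparing leading coefficients gives
$$F=1+(-1)^Lg,\qquad P=1+(-1)^Lmc\int_0^zt^L(1+t)^{m-1}dt=F-\frac{zF'}{n},\tag{A 2}$$
where the last equality is checked by differentiation.

We now use Laguerre's polar derivative argument. Since $F$ has degree $n$ and no zeros in $|z|\le r$, we have $\operatorname{Re}(zF'/F)<n/2$ there. Thus $|zF'|<|nF-zF'|$, that is,
$$|P(z)|>c\,|z|^\nu|1+z|^m,\qquad|z|\le r.\tag{A 3}$$
In particular, $P$ has no zeros in this disc and $P(r)>0$. For $m=1$, (A 1) follows by applying the minimum modulus principle to $S_1$.

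*Step 2: the curve traced by $g$.* This step holds for all $m\ge1$. For $z=re^{i\theta}$ define
$$\delta(\theta)=\arg(1+z)\in(-\tfrac\pi2,\tfrac\pi2),\qquad\psi(\theta)=\nu\theta+m\delta(\theta),\qquad A(\theta)=c\,r^\nu|1+z|^m .$$
Then $zg'=nAe^{i\psi}$. Since $r<\nu/n$,
$$-\frac\nu m<\delta'=\operatorname{Re}\frac z{1+z}<\frac12,\qquad\psi'>0.\tag{A 4}$$

The function $\Phi(t)=t(1+t)^{m/\nu}$ has $t\Phi'/\Phi=(\nu+nt)/(\nu(1+t))$, whose real part is positive for $|t|<\nu/n$. So $\Phi$ is univalent and starlike on that disc. Integrating $tg'(t)=nc\,\Phi(t)^\nu$ along the path $t(s)=\Phi^{-1}(s\Phi(z))$, $0\le s\le1$, gives
$$e^{-i\psi}g(z)=A\left[1+\int_0^1\frac{m\nu s^L}{\nu+n\,t(s)}\,ds\right].\tag{A 5}$$
Here $\operatorname{Re}(\nu+nt(s))>0$. For $0\le\theta\le\pi$ we also have $\operatorname{Im}t(s)\ge0$, because $\Phi$ is univalent with real coefficients. Hence on $[0,\pi]$
$$e^{-i\psi}g=|g|e^{-i\beta},\qquad 0\le\beta(\theta)<\tfrac\pi2,\qquad \eta(\theta):=\operatorname{Re}(e^{-i\psi}g)>A(\theta).\tag{A 6}$$
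The function $\eta$ is even and $2\pi$-periodic, and $\eta'=\psi'\operatorname{Im}(e^{-i\psi}g)\le0$ on $[0,\pi]$. Also, (A 5) shows that $(\arg g)'=\operatorname{Re}(zg'/g)>0$ on the whole circle.

Suppose that $L$ is even. Then $1+g$ has no zeros in $|z|\le r$, so the curve $g(re^{i\theta})$ has winding number zero about $-1$. All its crossings of the ray $(-\infty,-1)$ would have the same orientation, so there are none.

Choose $\theta_1\in(0,\pi)$ with $\psi(\theta_1)-\beta(\theta_1)=\pi$, and put $\gamma=\beta(\theta_1)\in[0,\pi/2)$. Then $-1<g(re^{i\theta_1})<0$, and therefore
$$\psi(\theta_1)=\pi+\gamma,\qquad\eta(\theta)\le\eta(\theta_1)<\cos\gamma\quad\text{for }\theta_1\le\theta\le2\pi-\theta_1.\tag{A 7}$$

*Step 3: a phase function.* From now on $m\ge2$. Put
$$W(\theta,\alpha)=\operatorname{Re}\big[e^{-i\alpha}P(re^{i\theta})\big]-A(\theta),$$
and note that $W(-\theta,-\alpha)=W(\theta,\alpha)$. We construct an odd, $2\pi$-periodic Lipschitz function $\alpha(\theta)$ such that
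$$W(\theta,\alpha(\theta))>0\ \text{ everywhere},\qquad\alpha'-m\delta'\ge-\frac m2\ \text{ almost everywhere}.\tag{A 8}$$

If $L$ is odd, take $\alpha=0$. The second condition follows from (A 4). Since $F=1-g$ has no zero on $[0,r]$, (A 2) gives
$$W(\theta,0)\ge1-mc\int_0^rt^L(1+t)^{m-1}dt-cr^\nu(1+r)^m=1-g(r)>0 .$$

Now let $L$ be even, and put $\chi=\psi-2\delta$. Its derivative lies between $\nu$ and $\psi'$, and so is positive. From (A 2) and the definition of $A$,
$$\frac{d}{d\theta}P(re^{i\theta})=\frac{imA}{|1+z|}e^{i(\psi-\delta)},\qquad A'=-\frac{mA}{|1+z|}\sin\delta .$$
It follows that
$$\frac{\partial W}{\partial\theta}=-\frac{2mA}{|1+z|}\cos\frac{\psi-\alpha}2\,\sin\frac{\chi-\alpha}2.\tag{A 9}$$

We first claim that
$$W(\theta,\gamma)>0\qquad\text{whenever }\gamma\le\chi(\theta)\le\gamma+2\pi L.\tag{A 10}$$
At a point where $\chi-\gamma\in2\pi\mathbb Z$, the first derivative of $W(\cdot,\gamma)$ vanishes and the second equals $-mA\chi'\cos\delta/|1+z|<0$. Such points, which include both ends of the interval in (A 10), are strict local maxima. By (A 9), the minimum over the interval therefore occurs where $\psi-\gamma$ is an odd multiple of $\pi$.

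Since $|\psi-\chi|<\pi$, at this point $\pi\le\psi-\gamma\le(2L-1)\pi$. As $\psi(2\pi-\theta_1)=(2L+1)\pi-\gamma$, the point lies in $[\theta_1,2\pi-\theta_1]$. Using $P=1+g-Ae^{i\psi}$ and $e^{-i\gamma}=-e^{-i\psi}$, we find there that $W=\cos\gamma-\eta$. This is positive by (A 7), which proves (A 10).

Next we establish three statements for $\theta\in[0,\pi]$.

(a) *If $\chi(\theta)\ge\gamma$, then $W(\theta,\gamma)>0$.* This follows from (A 10), since $\chi\le\nu\pi\le2\pi L$.

(b) *If $\chi(\theta)\ge2\pi-\gamma$, then $W(\theta,\alpha)>0$ for all $|\alpha|\le\gamma$.* Here $\chi(2\pi-\theta)=2\pi\nu-\chi(\theta)$ lies in the range of (A 10), so $W(\theta,-\gamma)=W(2\pi-\theta,\gamma)>0$. Now $e^{-i\alpha}$ is a combination of $e^{-i\gamma}$ and $e^{i\gamma}$ with nonnegative coefficients whose sum is at least one. Together with (a), this gives the statement.

(c) *If $\chi(\theta)\le\gamma$, then $V(\theta):=W(\theta,\chi(\theta))>0$.* At the two ends of this range, $V>0$ by (A 3) and (a). By (A 9), $V'=\chi'\operatorname{Im}(e^{-i\chi}P)$, so $e^{-i\chi}P$ is real at any interior minimum. Write
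$$P=1+mc\int_0^1s^Lz^\nu(1+sz)^{m-1}ds .$$
The argument of the integrand lies between $0$ and $\nu\theta+(m-1)\delta=\chi+\delta<\pi$. Thus $\arg(e^{-i\chi}P)\in[-\chi,\delta]\subset(-\pi/2,\pi/2)$. At an interior minimum $e^{-i\chi}P$ is therefore positive, and $V=|P|-A>0$ by (A 3).

On $[0,\pi]$ define
$$\alpha(\theta)=\min\{\chi(\theta),\ \gamma,\ \ell(\theta)\},\qquad\ell(\theta)=m\delta(\theta)+\frac m2(\pi-\theta)\ge0.\tag{A 11}$$
Where $\chi\le2\pi-\gamma$, we have $3\theta\le\chi\le 2\pi-\gamma$, because $\nu\ge3$ and $m\ge2$. Hence $\ell\ge\pi-\theta\ge(\pi+\gamma)/3\ge\gamma$. In this range $\alpha=\min\{\chi,\gamma\}$, so (a) or (c) applies. In the remaining range (b) applies. Thus $W(\theta,\alpha(\theta))>0$ on $[0,\pi]$.

By (A 4), each of the three functions in the minimum satisfies the derivative condition in (A 8), and hence so does $\alpha$. Finally, $\alpha(0)=\alpha(\pi)=0$, so the odd periodic extension of $\alpha$ has all the required properties.

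*Step 4: convolution.* The function $\alpha-m\delta$ is Lipschitz with mean zero. Hence there is a zero-free function $\Lambda$, analytic in $|z|<r$ and continuous on $|z|\le r$, with
$$\Lambda(0)=1,\qquad \operatorname{Im}\log\Lambda(re^{i\theta})=\alpha(\theta)-m\delta(\theta).$$
The harmonic function $\operatorname{Re}(z\Lambda'/\Lambda)$ is the Poisson integral of $\alpha'-m\delta'$ and vanishes at the origin. By (A 8) it exceeds $-m/2$, so $f_2(z)=\Lambda(rz)$ belongs to $\mathcal K_m$.

Let $|\omega|\le cr^\nu$, and put $Q(z)=(S_m(-rz)-\omega)/f_2(z)$. For $z=e^{i\theta}$,
$$|f_2|\operatorname{Re}Q\ge|1+re^{i\theta}|^{-m}\,W(\theta,\alpha(\theta))>0 .$$
So $\operatorname{Re}Q$ has a positive lower bound on the closed unit disc.

Given $|x_i|<r$, choose $s\in(0,1)$ with all $|x_i|\le rs$. The function $f_1(z)=\prod_{i=1}^m(1+x_iz/(rs))^{-1}$ belongs to $\mathcal K_m$. The convolution theorem now gives
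$$0\ne\big(f_1\circledast(f_2Q)\big)(s)=\sum_{j=0}^Lh_j(x)-\omega .$$
As this holds for every $|\omega|\le cr^\nu$, (A 1) follows. □

### Proof of Theorem 3

At a zero of $F$ of modulus $1/\rho$ we have $|g|=1$. Since $g$ has nonnegative coefficients,
$$1\le g(1/\rho)\le\frac n\nu\,c\,\rho^{-\nu}(1+1/\rho)^m .$$
This is the lower bound in (9).

For the upper bound, let $r<1/\rho$. If $L$ is odd, then (A 2) gives $cr^\nu(1+r)^m\le g(r)<1$. If $L$ is even, then (A 6) and (A 7) give $A(\theta_1)<1$ and $\nu\theta_1\le\pi+\gamma<3\pi/2$. Since $|1+re^{i\theta}|\ge(1+r)\cos(\theta/2)$, in both cases
$$cr^\nu(1+r)^m\cos^m\frac{3\pi}{4\nu}<1 .$$
Letting $r\to1/\rho$ completes the proof of (9).

For fixed $M$, (7) and (9) give $n\log\rho=\log c+O(1)=m\log L+O(1)$, which yields (10). If $L/n\to t\in(0,1)$, then (9) and Stirling's formula give
$$\log\rho-\frac mn\log(1+\rho)\to-t\log t-(1-t)\log(1-t).$$
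The left side is at least $(\nu/n)\log\rho-\log2$, so $\rho$ stays bounded. Every limit point solves the stated equation. The root is unique because $\log x-(1-t)\log(1+x)$ is strictly increasing. □

### Proof of Theorem 4

Suppose that $p(\lambda_0)=0$ with $|\lambda_0|>\rho>1$. Choose a monic $K\in\mathcal P_m$ orthogonal to the hyperplane $\{f\in\mathcal P_m:f(\lambda_0)=0\}$.

If $\deg K<m$, then $\langle(\lambda-\lambda_0)K,K\rangle=0$, and (4) gives $|\lambda_0|\le1$. This is impossible, so $K=\prod_{i=1}^m(\lambda-w_i)$.

We next show that $|w_i|\le1$. Let $K_i$ be $K/(\lambda-w_i)$ scaled to unit norm, and put $\xi=\langle\lambda K_i,K_i\rangle$ and $\tau=\|\lambda K_i\|^2$. Then $|\xi|^2\le\tau\le1$. Expanding $\langle(\lambda-\lambda_0)K_i,(\lambda-w_i)K_i\rangle=0$ gives
$$\bar w_i=\frac{\lambda_0\bar\xi-\tau}{\lambda_0-\xi}.$$
This is affine in $\tau$, so $\bar w_i$ lies on the segment joining $\bar\xi$ to $(\lambda_0\bar\xi-1)/(\lambda_0-\xi)$. Both ends lie in the closed unit disc, since
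$$|\lambda_0-\xi|^2-|\lambda_0\bar\xi-1|^2=(|\lambda_0|^2-1)(1-|\xi|^2)\ge0 .$$

Now put $\phi(\lambda)=\sum_{j=0}^Lh_j(w)\lambda^{\nu-j}$. At infinity $\lambda^n/K=\phi+O(1)$, so $K\phi\in\lambda^n+\mathcal P_m$. The polynomial $p-(\phi-\phi(\lambda_0))K$ therefore belongs to $\mathcal P_m$ and vanishes at $\lambda_0$, so it is orthogonal to $K$. Since $p$ is also orthogonal to $K$,
$$\phi(\lambda_0)\|K\|^2=\langle\phi K,K\rangle .$$
By (4) and $|w_i|\le1$, it follows that
$$|\phi(\lambda_0)|\le\sum_{j=0}^L|h_j(w)|\le\sum_{j=0}^L\binom{m-1+j}{j}=c.\tag{A 12}$$
On the other hand, Theorem 2 with $x_i=w_i/\lambda_0$ gives
$$|\phi(\lambda_0)|=|\lambda_0|^\nu\Big|\sum_{j=0}^Lh_j(w/\lambda_0)\Big|\ge c\,(|\lambda_0|/\rho)^\nu>c .$$
This contradicts (A 12). The statement about poles follows from Theorem 1. □

### Proof of Theorem 5

(a) Let $\Delta=\prod_i(\lambda-\zeta_i)$. For $\sigma=0$, the seminorm (5) vanishes exactly on the multiples of $\Delta$, so it is definite on $\mathcal P_m$. The polynomial $p_0=\Delta\,[\lambda^n/\Delta]_+$ lies in $\lambda^n+\mathcal P_m$ and has seminorm zero, so it is the extremal polynomial. The normal equations are continuous in $\sigma$ and nonsingular at $\sigma=0$. Hence $p\to p_0$.

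If the $\zeta_i$ are distinct, then $a^{-n}p_0(a\lambda)$ is the extremal polynomial of the admissible form with $\|f\|^2=\sum_i|f(\zeta_i/a)|^2$. By Theorem 4, the zeros of $p_0$ lie in $|\lambda|\le a\rho$. Repeated poles follow by continuity of (12) in $\zeta$.

(b) Here the second factor of (12) is $\lambda^LS_M(a/\lambda)$, whose largest zero modulus is $a\rho$. This proves the first assertion.

By (5), $b=[p/\Delta]_+=[\lambda^n/\Delta]_+=\lambda^LS_M(a/\lambda)$ for every $\sigma$, and so $b(0)\ne0$. The coefficients of $p$ are rational functions of $\sigma^2$. Since the noise is white, $p\to\lambda^n$ as $\sigma\to\infty$. The resultant of $p$ and $b$ is therefore a rational function of $\sigma^2$ with a nonzero limit at infinity, and it has only finitely many zeros. □

### Proof of Theorem 6

(a) Suppose that all zeros $\lambda_1,\dots,\lambda_n$ of $p$ have modulus greater than one, and put $p_i=p/(\lambda-\lambda_i)$. Because of the gap, the polynomial $np-\lambda p'=-\sum_i\lambda_ip_i$ belongs to $\mathcal P_m$. By orthogonality and (4),
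$$0=\operatorname{Re}\langle p,np-\lambda p'\rangle=\sum_i\operatorname{Re}\langle(\lambda-\lambda_i)p_i,-\lambda_ip_i\rangle\ge\sum_i|\lambda_i|(|\lambda_i|-1)\|p_i\|^2 .$$
Thus every $\|p_i\|$ vanishes, and so $\|np-\lambda p'\|=0$. Definiteness on $\mathcal P_m$ gives $np=\lambda p'$, that is, $p=\lambda^n$. This is a contradiction.

(b) Fix $s$ with $\cos(2\pi/n)<s<1$, and put
$$p_\varepsilon(\lambda)=\lambda^n-1+\varepsilon(\lambda-s)\in\lambda^n+\mathcal P_m .$$
The zero near an $n$th root of unity $\zeta$ has modulus $1-\varepsilon(\operatorname{Re}\zeta-s)/n+O(\varepsilon^2)$. For small $\varepsilon>0$, one zero is therefore strictly inside the unit circle and $n-1$ are strictly outside.

We claim that, for all small $\varepsilon>0$, there is a positive, even, continuous function $\varphi$ on the circle with
$$\int_{-\pi}^{\pi}p_\varepsilon(e^{i\theta})\,e^{-ij\theta}\varphi(\theta)\,d\theta=0,\qquad j=0,\dots,m.\tag{A 13}$$
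As $\varphi$ varies, the left sides form a convex cone in $\mathbb R^M$. If this cone omits the origin, separation gives a nonzero real polynomial $q_\varepsilon\in\mathcal P_m$ with $\operatorname{Re}(p_\varepsilon\bar q_\varepsilon)\ge0$ on the unit circle.

Suppose that this happens along a sequence $\varepsilon\to0$. After normalizing and passing to a subsequence, $q_\varepsilon\to q\ne0$ and
$$\operatorname{Re}\big[(e^{in\theta}-1)\,\overline{q(e^{i\theta})}\big]\ge0 .$$
This function vanishes at each $n$th root of unity, so its derivative does too. Hence $\operatorname{Im}q$ vanishes at these $n\ge2m+1$ points. As $\operatorname{Im}q(e^{i\theta})$ is a trigonometric polynomial of degree at most $m$, it follows that $q$ is a nonzero constant.

For small $\varepsilon$ in the subsequence, $p_\varepsilon/q_\varepsilon$ is then analytic on the closed disc, has nonnegative real part there, and vanishes at an interior point. This contradicts the open mapping theorem and proves the claim.

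Scale $\varphi$ so that $\varphi>1$, and take sensor noise with spectral measure $(\varphi-1)\,d\theta/2\pi$. For $H=\lambda^{-n}$, (5) gives
$$\langle f,\tilde f\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}f(e^{i\theta})\,\overline{\tilde f(e^{i\theta})}\,\varphi(\theta)\,d\theta,\qquad f\in\mathcal P_n,\ \tilde f\in\mathcal P_m .$$
By (A 13), the identified denominator is $p_\varepsilon$, and $b=[\lambda^{-n}p_\varepsilon]_+=1$. □
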